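\documentclass{article}

\usepackage{amsthm,amsmath,amsfonts,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bq}{\mathbf{q}}

\title{Tight Bounds on Inequality from Population-Level Signaling\\ with Many Independent Grades and a Public Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A school that chooses strategically what to tell a university can get more students admitted than a school that hands over its records. Immorlica, Ligett and Ziani proved that this advantage is at most a factor of $2$ when each student has one binary grade with symmetric noise and there is no test. They also observed that a standardized test can widen the gap. We determine the worst case in their model (binary types, unlimited capacity) when each student has $n$ such grades, of arbitrary accuracies, and an arbitrary public test score, all independent given the student's type.

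Let $U_s$ and $U_r$ be the admitted fractions at the strategic and the revealing school. We prove that $U_s\le (n+2)U_r$ and that, whatever the value of $n$, $U_s\le U_r\,(2+\log_2(1/U_r))$. The first bound is tight for every $n\ge2$, and the second is tight at $U_r=1/4,1/8,\dots$. A binary test can move the two schools from exact equality to arbitrarily near the worst-case ratio. In contrast, making the individual grades noisier gains a revealing school a factor of at most $1+\sqrt2$, which is also tight for every $n\ge2$. The bounds on $U_s$ extend, with sharp constants, to asymmetric and many-valued grades whose best value is not too rare.
\end{abstract}

\section{Introduction}

The data behind a consequential decision often reach the decision-maker through an institution that has a stake in the outcome. A school decides how to describe its students, and an agency decides how to describe its clients. Two equally qualified populations can therefore fare differently just because one has a more sophisticated advocate.

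Immorlica, Ligett and Ziani~\cite{ILZ19} identified this source of inequality and measured it in a model of university admissions. A school sees a noisy grade for each student. A \emph{revealing} school forwards the grade. A \emph{strategic} school commits to the recommendation policy that gets the most students admitted. Suppose that a fraction $p<1/2$ of students are qualified, and that the grade is a single bit, correct with probability $q$. Their main theorem~\cite[Theorem~4.6]{ILZ19} says that, for $q>q'\ge1-p$, the admitted fractions satisfy
\begin{equation}\label{eq:ilz}
1\le\frac{U_s(p,q)}{U_s(p,q')}\le\frac1{1-p},\qquad
1\le\frac{U_s(p,q)}{U_r(p,q)}\le2,\qquad
1\le\frac{U_r(p,q')}{U_r(p,q)}\le2(1-p).
\end{equation}
They go on to add a binary standardized test. They compute both utilities, and their plots show that the test can increase $U_s/U_r$. They bound the ratio with a test in two cases: when the grade is perfect, and when the test is accurate enough to override the grade.

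A school usually holds a whole transcript for each student. This gives a strategic school much more to work with, since many transcripts may fall just short of admission, and these students are cheap to pool with stronger ones. There are $2^n$ transcripts of $n$ binary grades, and a revealing school may get only one of them admitted. Can the advantage be exponential in $n$? Can a long transcript let the strategic school place half of its students while the revealing school places almost none? How much harm can a test do?

We answer these questions for grades that are independent given the student's type. The factor of $2$ fails as soon as there are two grades. However, the advantage grows only linearly in $n$, and it is at most logarithmic in the inverse of the revealing school's admission rate. The proof compares \emph{pairs} of transcripts. A rejected transcript is useful to the strategic school to the extent that an accepted one can make up its shortfall, and we give a sharp bound on how often this happens.

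\paragraph{Summary of contributions}
Take any prior, $n$ binary grades with symmetric noise and accuracies $q_1,\dots,q_n$, and any public test, all independent given the type. Theorems~\ref{thm:main} and~\ref{thm:test} show that
\[
U_s\le\Big(2+\sum_{j=1}^n\frac{2q_j(1-q_j)}{q_j^2+(1-q_j)^2}\Big)U_r\le(n+2)\,U_r
\qquad\text{and}\qquad
U_s\le(k+1)\,U_r+2^{-k}\quad(k=0,1,2,\dots).
\]
For $n\ge2$, the first bound is tight at every common accuracy $q\in(1/2,1)$. The second family gives $U_s\le U_r(2+\log_2(1/U_r))$, which is tight at $U_r=2^{-k}$ for $2\le k\le n$. The same theorems show that lowering the accuracies gains a revealing school a factor of at most $1+\sqrt2$, which is tight for $n\ge2$. Throughout, ``tight'' means that some sequence of instances approaches equality.

Theorem~\ref{thm:harm} shows that the largest factor by which a test can multiply $U_s/U_r$ is $2$ for one grade, and has supremum $n+2$ for $n\ge2$ grades. Theorem~\ref{thm:balanced} treats asymmetric and many-valued grades under a balance condition, and Appendix~\ref{app:fnr} treats false negative rates. The prior-dependent constant $2(1-p)$ in~\eqref{eq:ilz} remains the best one in the case that it covers.

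\section{Related work}

The closest work is~\cite{ILZ19}, from which we take the model and the questions. That model is an instance of Bayesian persuasion~\cite{KG11}, and strategic disclosure by schools was studied earlier by Ostrovsky and Schwarz~\cite{OS10}. Later papers on testing and fairness consider unequal access to a test~\cite{GLM20} and to retakes~\cite{KNRV21,LSZ26}. We know of no earlier extension of~\eqref{eq:ilz} to several grades or to general tests.

Jia, Wang and Xu~\cite{JWX26} recently studied a receiver whose payoff is a sum of independent coordinates. For a cutoff rule, they show that signaling separately about each coordinate achieves at least $1/36$ times the \emph{square} of the optimal value, and that the exponent is tight for general coordinates. Their model differs from ours, and their benchmark optimizes each coordinate's signal. Our method also applies to their model. It shows that full revelation loses only a logarithmic factor when every coordinate is finitely valued and takes its largest value with constant probability (see the remark in Section~\ref{sec:consequences}).

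Our bounds resemble Gr\"unbaum's inequality~\cite{Gru60}, whose functional form says that a log-concave random variable is at least its mean with probability at least $1/e$. The discrete sums that arise here need not be log-concave. Keller and Klein~\cite{KK19}, following work of Devroye and Lugosi~\cite{DL08} on local tail bounds, prove an approximate log-concavity for such sums by exchanging coordinates between two independent copies. We use this exchange idea in Lemma~\ref{lem:accuracy}. Their inequality loses a shift equal to the largest range of a summand. Our main tool, Lemma~\ref{lem:pairs}, involves no shift and is proved by a different argument.

We use several other standard ideas. Lemma~\ref{lem:pool} rests on linear programming duality, a common tool in persuasion~\cite{Kol18}. The geometric mean of two likelihoods is a classical change of measure in hypothesis testing. Lemma~\ref{lem:noise} adapts the proof of Kwapie\'n's contraction principle by Abel summation and L\'evy's inequality (see~\cite{KW92}), together with the usual decomposition of a symmetric channel into binary symmetric channels.

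\section{Model}\label{sec:model}

A student has a type $t\in\{0,1\}$ with $\Pr[t=1]=p\in(0,1)$. The school does not see $t$. It sees a \emph{transcript} $g=(g_1,\dots,g_n)$ of finitely valued grades. We write $P_t$ for the law of $g$ given $t$, and $P_{t,j}$ for the law of $g_j$ given $t$. These laws and the prior are public.

\begin{assumption}\label{as:indep}
The grades are independent given the type: $P_t(g)=\prod_jP_{t,j}(g_j)$.
\end{assumption}

The school publicly commits to a \emph{signaling scheme}, which is a randomized map from transcripts to signals. The university gains $1$ from admitting a student of type $1$, loses $1$ from admitting a student of type $0$, and has no capacity limit. It therefore admits a student exactly when the posterior probability of type $1$ is at least $1/2$. A school's utility is the probability that its student is admitted. The \emph{revealing} school sends $g$ and obtains $U_r$. The \emph{strategic} school uses an optimal scheme and obtains $U_s$.

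Grade $j$ is \emph{symmetric} with accuracy $q_j\in[1/2,1]$ if it is binary and $P_{0,j}(0)=P_{1,j}(1)=q_j$. When all grades are symmetric, we write $U_r(p,\bq)$ and $U_s(p,\bq)$, where $\bq=(q_1,\dots,q_n)$. The setting of~\eqref{eq:ilz} is $n=1$, $p<1/2$ and $q_1\ge1-p$. We impose these restrictions only where we say so.

For a general grade whose values all have positive probability under both types, let
\[
\xi_j(y)=\frac12\ln\frac{P_{1,j}(y)}{P_{0,j}(y)},\qquad
B_j=\sum_y\sqrt{P_{0,j}(y)P_{1,j}(y)}\le1,\qquad
\nu_j(y)=\frac{\sqrt{P_{0,j}(y)P_{1,j}(y)}}{B_j}.
\]
The \emph{best} values of the grade are those that maximize $\xi_j$. For $\alpha\in(0,1/2]$, we call such a grade \emph{$\alpha$-balanced} if its best values have total $\nu_j$-probability at least $\alpha$. This holds, for example, if each type receives a best value with probability at least $\alpha$. A symmetric grade with $q_j<1$ has uniform $\nu_j$, so it is $1/2$-balanced however accurate it is.

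The probability of a transcript, and its contribution to the university's utility if admitted, are
\[
m(g)=pP_1(g)+(1-p)P_0(g),\qquad v(g)=pP_1(g)-(1-p)P_0(g).
\]
An \emph{admission rule} $\phi$ gives each transcript a probability $\phi(g)\in[0,1]$. It is \emph{feasible} if $\sum_g\phi(g)v(g)\ge0$.

\begin{observation}\label{obs:lp}
We have $U_r=\sum_{g:\,v(g)\ge0}m(g)$ and $U_s=\max\{\sum_g\phi(g)m(g):\phi\text{ feasible}\}$. Every feasible $\phi$ satisfies
\begin{equation}\label{eq:2p}
\sum_g\phi(g)m(g)\le2p\sum_g\phi(g)P_1(g).
\end{equation}
In particular, $U_r\le U_s\le\min\{1,2p\}$.
\end{observation}

This is the revelation principle of~\cite{KG11}. Every scheme induces a feasible rule, because each accepted signal has non-negative value to the university. Conversely, if $\phi$ is feasible and the school recommends $g$ with probability $\phi(g)$, then all recommended students are admitted. Inequality~\eqref{eq:2p} follows from $m=2pP_1-v$.

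\section{The impacts of signaling with many grades}

We first reduce the strategic school's utility to a sum over pairs of transcripts. We then bound that sum and compare the two schools. We write $y_+=\max\{y,0\}$.

\subsection{A bound on every signaling scheme}

The following lemma holds for any functions $m\ge0$ and $v$ on a finite set.

\begin{lemma}[Pooling]\label{lem:pool}
Let $A=\{g:v(g)\ge0\}$, and set
\[
U=\sum_{h\in A}m(h),\qquad V=\sum_{h\in A}v(h),\qquad
W=\sum_{g\notin A}\sum_{h\in A}\big(m(g)v(h)+v(g)m(h)\big)_+ .
\]
If $W\le CV$ for some $C\ge0$, then every feasible $\phi$ satisfies $\sum_g\phi(g)m(g)\le2U+C$. If $V=0$, then every feasible $\phi$ satisfies $\sum_g\phi(g)m(g)\le U$.
\end{lemma}

\begin{proof}
If $V=0$, feasibility forces $\phi=0$ outside $A$, and both claims follow. If $V>0$, feasibility gives
\[
\sum_g\phi(g)m(g)\le\sum_g\phi(g)\Big(m(g)+\frac UVv(g)\Big)
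\le2U+\frac1V\sum_{g\notin A}\big(Vm(g)+Uv(g)\big)_+ .
\]
Since $Vm(g)+Uv(g)=\sum_{h\in A}\big(m(g)v(h)+v(g)m(h)\big)$, the last sum is at most $W$.
\end{proof}

\subsection{Pairs of transcripts}

Fix $\alpha\in(0,1/2]$, and define
\[
\lambda=\frac{1-\alpha}{\alpha}\ge1,\qquad
\eta(y)=\inf_{k\in\{0,1,2,\dots\}}\big\{(k\lambda-1)y+\alpha^k\big\}\quad\text{for }y\in[0,1].
\]
Then $\eta\ge0$ and $\eta(0)=0$. The $k$th line in the infimum meets the concave function $\lambda y\log_{1/\alpha}(1/y)$ at $y=\alpha^{k+1}$ and at $y=\alpha^k$, so it lies below that function between these points. This gives the first of the following bounds, and taking $k=n$ gives the second:
\begin{equation}\label{eq:eta}
\eta(y)\le\lambda y\log_{1/\alpha}(1/y)\quad(0<y\le1),\qquad\qquad
\eta(y)\le n\lambda y\quad(\alpha^n\le y\le1).
\end{equation}

\begin{lemma}[Two copies]\label{lem:pairs}
Let $X=x_0+\xi_1+\dots+\xi_n$, where $x_0$ is a constant and the $\xi_j$ are independent, finitely valued random variables. Suppose that each $\xi_j$ takes its largest value with probability at least $\alpha$. Let $X'$ be an independent copy of $X$, and let $F(b)=\Pr[X\ge b]$. Then, for all $b\le c$,
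\begin{equation}\label{eq:pairs}
\Pr[X<b,\ X+X'\ge b+c]\le\eta(F(b))\,F(c).
\end{equation}
Consequently, if $f(y)=\int_0^{y_+}\rho(r)\,dr$ for a continuous function $\rho\ge0$, then
\begin{equation}\label{eq:weighted}
\E\big[\ind[X<0]\,f(X+X')\big]\le\eta(F(0))\,\E f(X).
\end{equation}
\end{lemma}

\begin{proof}
For arbitrary real $b$ and $c$, let $H(b,c)$ denote the left side of~\eqref{eq:pairs}. We use induction on $n$. If $n=0$ and $b\le c$, then $H(b,c)=0$, because $x_0<b$ implies $2x_0<b+c$. For $n\ge1$, write $X=\tilde X+\xi_n$ and $X'=\tilde X'+\xi_n'$. Let $\tilde F$ and $\tilde H$ be the functions associated with $\tilde X$.

\emph{Step 1: thresholds in either order.} For $y,z\in[0,1]$, define
\[
\psi(y,z)=\begin{cases}\eta(y),&\text{if }y\ge z,\\[2pt] y\,\eta(z)/z+z-y,&\text{if }y<z.\end{cases}
\]
We claim that, for all real $b$ and $c$,
\begin{equation}\label{eq:either}
\tilde H(b,c)\le z\,\psi(y,z),\qquad\text{where }y=\tilde F(b),\ z=\tilde F(c).
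\end{equation}
If $b\le c$, then $y\ge z$, and this is the induction hypothesis. If $b>c$, then $y\le z$, and we split the event defining $\tilde H(b,c)$ in two. The part with $\tilde X<c$ has probability $\tilde H(c,b)\le\eta(z)y$. The part with $c\le\tilde X<b$ requires $\tilde X'>c$, so it has probability at most $(z-y)z$. These two bounds sum to $z\psi(y,z)$, including when $y=z$.

\emph{Step 2: an averaging inequality.} Let $z\in(0,1]$, and let $Y\in[0,1]$ be a random variable with $\Pr[Y\ge z]\ge\alpha$. We claim that
\begin{equation}\label{eq:average}
\E\,\psi(Y,z)\le\eta(\E Y).
\end{equation}
Put $R=\min\{Y/z,1\}$ and $\gamma=\E R$. Then $\alpha\le\gamma\le1$ and $\E Y\ge\gamma z$. For every integer $i\ge0$, the definition of $\eta$ gives
\[
\psi(Y,z)\le(i\lambda-1)Y+R\alpha^i+(1-R)z,
\]
both when $Y\ge z$ and when $Y<z$. Hence
\begin{equation}\label{eq:line}
\E\,\psi(Y,z)\le(i\lambda-1)\E Y+\gamma\alpha^i+(1-\gamma)z.
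\end{equation}
Fix an integer $k\ge0$. We must show that $\E\,\psi(Y,z)\le(k\lambda-1)\E Y+\alpha^k$. If $z\le\alpha^k$, this follows from~\eqref{eq:line} with $i=k$. If $z>\alpha^k$, then $k\ge1$, and we take $i=k-1$. Using $\E Y\ge\gamma z$ and $1+\lambda=1/\alpha$, we obtain
\begin{align*}
\E\,\psi(Y,z)-(k\lambda-1)\E Y
&\le-\lambda\gamma z+\gamma\alpha^{k-1}+(1-\gamma)z\\
&=\gamma\alpha^{k-1}+z(1-\gamma/\alpha)\\
&\le\gamma\alpha^{k-1}+\alpha^k(1-\gamma/\alpha)=\alpha^k.
\end{align*}
The last inequality holds because $1-\gamma/\alpha\le0$. This proves~\eqref{eq:average}.

\emph{Step 3: adding the last summand.} Fix $b\le c$, and let $Y=\tilde F(b-\xi_n)$ and $Z=\tilde F(c-\xi_n')$. These variables are independent, with $\E Y=F(b)$ and $\E Z=F(c)$. When $\xi_n$ takes its largest value, we have $b-\xi_n\le c-\xi_n'$ for every value of $\xi_n'$. Thus $\Pr[Y\ge z]\ge\alpha$ for every possible value $z$ of $Z$. By~\eqref{eq:either}, and then by~\eqref{eq:average} applied to each positive value of $Z$,
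\[
H(b,c)=\E\,\tilde H(b-\xi_n,\,c-\xi_n')\le\E\big[Z\,\psi(Y,Z)\big]\le\eta(\E Y)\,\E Z.
\]
This proves~\eqref{eq:pairs}.

Finally, $f(y)=\int_0^\infty\rho(r)\ind[y\ge r]\,dr$. So the left side of~\eqref{eq:weighted} equals
\[
\int_0^\infty\rho(r)H(0,r)\,dr\le\eta(F(0))\int_0^\infty\rho(r)F(r)\,dr=\eta(F(0))\,\E f(X).\qedhere
\]
\end{proof}

\subsection{The schools' utilities}

In the student population the grades are correlated through the type, so Lemma~\ref{lem:pairs} does not apply directly. A change of measure removes the correlation. Let $\nu=\prod_j\nu_j$, and set
\[
x(g)=\frac12\ln\frac p{1-p}+\sum_j\xi_j(g_j),\qquad\kappa=2\sqrt{p(1-p)}\prod_jB_j\le1.
\]
Thus $x(g)$ is half the posterior log-odds of type $1$. We have $pP_1=\frac\kappa2\nu e^{x}$ and $(1-p)P_0=\frac\kappa2\nu e^{-x}$, and so
\begin{equation}\label{eq:hyp}
m(g)=\kappa\,\nu(g)\cosh x(g),\qquad v(g)=\kappa\,\nu(g)\sinh x(g).
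\end{equation}
The addition formula for $\sinh$ now gives
\begin{equation}\label{eq:add}
m(g)v(h)+v(g)m(h)=\kappa^2\nu(g)\nu(h)\sinh\big(x(g)+x(h)\big).
\end{equation}

\begin{theorem}[Balanced grades]\label{thm:balanced}
Under Assumption~\ref{as:indep}, suppose that all $n$ grades are $\alpha$-balanced. Then, for every prior and every integer $k\ge0$,
\[
U_s\le(2+n\lambda)\,U_r\qquad\text{and}\qquad U_s\le(1+k\lambda)\,U_r+\alpha^k .
\]
In particular, $U_s\le U_r\big(2+\lambda\log_{1/\alpha}(1/U_r)\big)$ whenever $U_r>0$.
\end{theorem}

\begin{proof}
Let $X=x(g)$ with $g$ drawn from $\nu$, and let $\mu=\Pr[X\ge0]$. Since the grades are $\alpha$-balanced, $X$ satisfies the hypothesis of Lemma~\ref{lem:pairs}. Take $f(y)=\sinh(y_+)$. In the notation of Lemma~\ref{lem:pool}, we have $U=U_r$ and $V=\kappa\,\E f(X)$. By~\eqref{eq:add} and~\eqref{eq:weighted},
\[
W=\kappa^2\,\E\big[\ind[X<0]f(X+X')\big]\le\kappa\,\eta(\mu)\,V.
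\]
Hence $U_s\le2U_r+\kappa\,\eta(\mu)$. Also, $\kappa\mu\le U_r$ by~\eqref{eq:hyp}, since $\cosh\ge1$.

The variable $X$ takes its largest value with probability at least $\alpha^n$, so $\mu=0$ or $\mu\ge\alpha^n$. In either case $\kappa\,\eta(\mu)\le n\lambda\kappa\mu\le n\lambda U_r$, which is the first bound. For $k\ge1$ we have $k\lambda-1\ge0$, and so
\[
\kappa\,\eta(\mu)\le(k\lambda-1)\kappa\mu+\kappa\alpha^k\le(k\lambda-1)U_r+\alpha^k.
\]
This is the second bound, which for $k=0$ follows from $U_s\le1$. Taking the infimum over $k$ gives $U_s\le2U_r+\eta(U_r)$, and~\eqref{eq:eta} gives the last claim.
\end{proof}

For symmetric grades, we can say how much each grade contributes. Define
\[
\omega(q)=\frac{2q(1-q)}{q^2+(1-q)^2},
\]
which decreases from $1$ to $0$ on $[1/2,1]$. The next three lemmas are proved in Appendix~\ref{app:proofs}. We write $\bq'\le\bq$ if $q_j'\le q_j$ for all $j$.

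\begin{lemma}[Strategic school's utility]\label{lem:accuracy}
For symmetric grades, $U_s(p,\bq)\le\big(2+\sum_j\omega(q_j)\big)U_r(p,\bq)$.
\end{lemma}

\begin{lemma}[Revealing school's utility]\label{lem:noise}
For symmetric grades with $\bq'\le\bq$, we have $U_r(p,\bq')\le(1+\sqrt2)\,U_r(p,\bq)$. For every $n\ge2$, the constant is best possible.
\end{lemma}

\begin{lemma}[Extremal instances]\label{lem:tight}
Let $k\ge2$ be an integer.
\begin{enumerate}
\item For every $\alpha\in(0,1/2]$, there are instances with $p<1/2$ and $k$ binary $\alpha$-balanced grades along which $(U_r,U_s)\to\big(\alpha^k,(2+k\lambda)\alpha^k\big)$. The grades are symmetric if $\alpha=1/2$.
\item Take $k$ symmetric grades of accuracy $q\in(1/2,1)$, and let $a=\ln\frac q{1-q}$. If $\ln\frac p{1-p}=-(k-2)a-2\varepsilon$, then $U_s/U_r\to2+k\,\omega(q)$ as $\varepsilon\downarrow0$.
\end{enumerate}
\end{lemma}

In these instances, the revealing school gets only the flawless transcript admitted. The $k$ transcripts with one low grade fall just short, so the strategic school includes them at almost no cost. It then spends the surplus of the flawless transcript on an equal mass of students with two low grades. Part~1 shows that, for every $\alpha$ and $n\ge2$, the factor $2+n\lambda$ in Theorem~\ref{thm:balanced} is tight. After adding uninformative grades, it also shows that the logarithmic bound is tight at $U_r=\alpha^2,\dots,\alpha^n$.

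\subsection{Consequences for access to opportunity}\label{sec:consequences}

We can now give the counterpart of~\eqref{eq:ilz} for transcripts of any length.

\begin{theorem}\label{thm:main}
Consider $n$ symmetric grades that satisfy Assumption~\ref{as:indep}. For all $p\in(0,1)$ and $\bq'\le\bq$:
\begin{itemize}
\item a strategic school never loses from accuracy,
\[U_s(p,\bq')\le U_s(p,\bq),\]
and $U_s(p,\bq)\le\frac1{1-p}U_s(p,\bq')$ if $p<1/2$ and $\max_jq_j'\ge1-p$;
\item the advantage from signaling obeys both
\[U_r(p,\bq)\le U_s(p,\bq)\le\Big(2+\sum_j\omega(q_j)\Big)U_r(p,\bq)\le(n+2)\,U_r(p,\bq)\]
and, for every integer $k\ge0$,
\[U_s(p,\bq)\le(k+1)\,U_r(p,\bq)+2^{-k},\]
so that $U_s\le U_r\big(2+\log_2(1/U_r)\big)$ whenever $U_r>0$;
\item a revealing school gains at most a constant factor from noise,
\[U_r(p,\bq')\le(1+\sqrt2)\,U_r(p,\bq).\]
\end{itemize}
For $n=1$, the factors $n+2$ and $1+\sqrt2$ can both be replaced by $2$. For every $n\ge2$, both factors are tight. So are the factor $2+n\,\omega(q)$ for each common accuracy $q\in(1/2,1)$, and the logarithmic bound at $U_r=2^{-k}$ for $2\le k\le n$.
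\end{theorem}

\begin{proof}
A school with accuracies $\bq$ can simulate accuracies $\bq'$ by flipping its grades independently, so $U_s(p,\bq')\le U_s(p,\bq)$. If $q_j'\ge1-p>1/2$, the school can degrade grade $j$ to accuracy $1-p$ and send only that grade. A high signal then has probability $2p(1-p)$ and gives posterior $1/2$. Hence $U_s(p,\bq')\ge2p(1-p)\ge(1-p)U_s(p,\bq)$.

If some $q_j=1$, then $U_r=p$ and $U_s\le\min\{1,2U_r\}$, which implies the second item. Otherwise, that item follows from Lemma~\ref{lem:accuracy} and from Theorem~\ref{thm:balanced} with $\alpha=1/2$ and $\lambda=1$. The third item is Lemma~\ref{lem:noise}. Tightness follows from Lemmas~\ref{lem:noise} and~\ref{lem:tight}, after adding grades of accuracy $1/2$ as needed.

Finally, let $n=1$. If a revealed high grade is rejected, then $U_s=U_r=0$. Otherwise,
\[U_r(p,q)\ge pq+(1-p)(1-q)\ge\min\{p,1/2\}\ge U_s(p,q)/2.\]
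In both cases, $U_r(p,q')\le U_s(p,q')\le U_s(p,q)\le2U_r(p,q)$.
\end{proof}

With one grade, noisy grading and strategic signaling have the same worst-case factor of $2$. Longer transcripts separate them. The gain from noisy grading stays below $2.42$, while the gain from signaling can approach $n+2$. A large ratio is possible only when the revealing school places few students. For example, if it places $1/32$ of its students, then the strategic school places at most $7/32$, regardless of $n$.

\paragraph{Remark}
Suppose that, as in~\cite{JWX26}, the receiver acts when the posterior mean of an independent sum $X$ is non-negative, and that $X$ satisfies the hypothesis of Lemma~\ref{lem:pairs}. Apply Lemma~\ref{lem:pool} with $m$ the prior and $v=mX$, and apply~\eqref{eq:weighted} with $f(y)=y_+$. If full revelation induces action with probability $\mu>0$, then no scheme does so with probability above $2\mu+\eta(\mu)\le\mu\big(2+\lambda\log_{1/\alpha}(1/\mu)\big)$.

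\section{Intervention: a public test}

We now ask how much a test can add to the inequality between the schools. It cannot break the bounds above on $U_s/U_r$, but it can turn the best case into the worst.

\subsection{Model with a test}

A \emph{test} gives each student a score $s$ in a finite set. The score is independent of the transcript given the type, and its law given each type is arbitrary. Both the school and the university see $s$, and the signaling scheme may depend on it. A \emph{binary test of accuracy $\delta$}, the kind studied in~\cite{ILZ19}, has $s=t$ with probability $\delta$ under each type.

Given $s$, the school faces the problem of Section~\ref{sec:model} with prior $p_s=\Pr[t=1\mid s]$. Its choices for different scores do not interact. Each school's utility is therefore the average, with weights $\Pr[s]$, of its utilities at the priors $p_s$.

\subsection{Impact of the test}

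\begin{theorem}\label{thm:test}
All inequalities in Theorems~\ref{thm:balanced} and~\ref{thm:main} hold in the presence of any test, except for the one with factor $1/(1-p)$. That inequality holds for all $\bq'\le\bq$ if $p<1/2$ and the test is binary with accuracy $\delta\ge1-p$.
\end{theorem}

\begin{proof}
Apart from the logarithmic bounds, the inequalities in the first claim are affine in the utilities, with coefficients that do not depend on the prior. They also hold when $p_s\in\{0,1\}$, since all utilities then equal $p_s$. They are therefore preserved by averaging over $s$. The logarithmic bounds follow from the affine ones by~\eqref{eq:eta}, as before.

For the second claim, $\delta\ge1-p$ gives $p\delta\ge(1-p)(1-\delta)$. So $\theta=\Pr[s=1]$ is at least $2(1-p)(1-\delta)$, and a school that says nothing gets all high scorers admitted. Thus the strategic utility under $\bq'$ is at least $\theta$. Applying~\eqref{eq:2p} to the low scorers, the strategic utility under $\bq$ is at most $\theta+2p(1-\delta)\le\theta/(1-p)$.
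\end{proof}

Define the \emph{amplification} of a test as the ratio $U_s/U_r$ with the test divided by the same ratio without it, when $U_r>0$ in both cases.

\begin{theorem}\label{thm:harm}
Consider $n$ symmetric grades of accuracy $q\in(1/2,1)$ that satisfy Assumption~\ref{as:indep}. The supremum of the amplification, over all priors and tests, is $2$ if $n=1$ and $2+n\,\omega(q)$ if $n\ge2$. It is approached by binary tests, at a prior $p<1/2$ for which the two schools have equal utilities without a test.
\end{theorem}

\begin{proof}
The ratio without a test is at least $1$, so Theorem~\ref{thm:test} gives the upper bounds.

For the lower bounds, let $a=\ln\frac q{1-q}$ and choose $p$ with $\ln\frac p{1-p}=-na$. The transcript $(1,\dots,1)$ has posterior exactly $1/2$, and all other transcripts have smaller posteriors. By the case $V=0$ of Lemma~\ref{lem:pool}, $U_s=U_r>0$ without a test. With a binary test of accuracy $\delta>1/2$, no low scorer is admitted from either school. The ratio with the test is then the ratio at the prior $p_1$.

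For $n\ge2$, take $\ln\frac\delta{1-\delta}=2a-2\varepsilon$. Then $\ln\frac{p_1}{1-p_1}=-(n-2)a-2\varepsilon$, and part~2 of Lemma~\ref{lem:tight} applies. For $n=1$, take $\delta=q=1-p$, so that $p_1=1/2$. The strategic school gets every high scorer admitted, while the revealing school gets half of them admitted.
\end{proof}

The example for $n=1$ satisfies the assumptions of~\cite{ILZ19}, and its ratio can also be read from the formulas there. Theorem~\ref{thm:harm} shows that no test does more harm. For $n\ge2$, the worst amplification tends to $n+2$ as $q\downarrow1/2$.

The averaging argument also applies if the accuracies depend on the score, as they might if the score determines which courses a student takes. In that setting, our inequalities describe all possible outcomes.

\begin{corollary}\label{cor:region}
Fix $n\ge2$. Consider all priors and public scores, with $n$ grades that are independent and symmetric given $(t,s)$ and whose accuracies may depend on $s$. The closure of the set of attainable pairs $(U_r,U_s)$ is the convex hull of
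\[
(0,0),\qquad(1,1),\qquad\text{and}\qquad\big(2^{-k},(k+2)2^{-k}\big)\quad\text{for }k=2,\dots,n.
\]
\end{corollary}

\begin{proof}
This polygon is defined by $U_r\le U_s\le1$, $U_s\le(n+2)U_r$, and $U_s\le(k+1)U_r+2^{-k}$ for $2\le k<n$. These inequalities hold for each score, and hence on average. Conversely, uninformative grades attain $(0,0)$ and $(1,1)$, and Lemma~\ref{lem:tight} approaches the other vertices. To attain a convex combination of instances, draw one of them at random and let the score name it.
\end{proof}

\section{Further discussion and open directions}

Independence cannot be dropped from our bounds, even for two symmetric grades. Suppose that with probability $\varepsilon$ both grades equal the type, and that otherwise the transcript is uniform on $\{(0,1),(1,0)\}$. Each grade is symmetric with accuracy $(1+\varepsilon)/2$. At $p=1/(2+\varepsilon)$, the revealing school obtains $\varepsilon p$. The rule that admits every transcript except $(0,0)$ has value $\varepsilon p-(1-\varepsilon)(1-2p)=\varepsilon^2p\ge0$, so the strategic school obtains at least $1-\varepsilon$. It would be interesting to know which weaker forms of independence preserve a logarithmic bound. Balance cannot be dropped either, since Lemma~\ref{lem:tight} with $k=2$ gives ratios approaching $2/\alpha$.

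Our tightness results choose the prior together with the instance. We have not determined the region of Corollary~\ref{cor:region} for a fixed prior, or the exact worst ratio for a fixed vector of unequal accuracies. Finally, the effect of limited university capacity, raised in~\cite{ILZ19}, lies outside our model.

\appendix

\section{False negative rates}\label{app:fnr}

The bounds of Theorem~\ref{thm:balanced} also hold among qualified students alone. Let $T_r$ be the probability that a student of type $1$ is admitted from the revealing school, so that $1-T_r$ is its false negative rate. Let $T$ be the same probability under an arbitrary signaling scheme.

\begin{theorem}\label{thm:fnr}
Under Assumption~\ref{as:indep}, with $n$ $\alpha$-balanced grades and any test,
\[
T\le(2+n\lambda)\,T_r\qquad\text{and}\qquad T\le(1+k\lambda)\,T_r+\alpha^k\quad\text{for every integer }k\ge0.
\]
\end{theorem}

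\begin{proof}
By averaging with weights $\Pr[s\mid t=1]$, we may assume that there is no test. Let $L(g)=2x(g)$, and draw $g$ from $P_1$. Since $P_{1,j}$ is proportional to $\nu_je^{\xi_j}$, it gives the best values of grade $j$ at least as much probability as $\nu_j$ does. So $L$ satisfies the hypothesis of Lemma~\ref{lem:pairs}, and $\Pr[L\ge0]=T_r$.

Apply Lemma~\ref{lem:pool} with $P_1$ in place of $m$, and with $v/p=P_1\cdot(1-e^{-L})$ in place of $v$. The feasible rules are unchanged, and $U=T_r$. If $L(g)<0\le L(h)$, then $(1-e^{-L(g)})(1-e^{-L(h)})\le0$, and so
\[
P_1(g)P_1(h)\big(2-e^{-L(g)}-e^{-L(h)}\big)\le P_1(g)P_1(h)\big(1-e^{-L(g)-L(h)}\big).
\]
The positive part of the left side is the $(g,h)$ term of $W$. Inequality~\eqref{eq:weighted} with $f(y)=1-e^{-y_+}$ therefore gives $W\le\eta(T_r)V$. Hence $T\le2T_r+\eta(T_r)$. Both bounds follow, using~\eqref{eq:eta} and the fact that $T_r=0$ or $T_r\ge\alpha^n$.
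\end{proof}

\section{Deferred proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:accuracy}]
If some $q_j=1$, then $U_s\le2p=2U_r$. Otherwise, let $a_j=\ln\frac{q_j}{1-q_j}\ge0$. Then $\nu$ is uniform, $x(g)=x(0,\dots,0)+\sum_ja_jg_j$, and $\omega(q_j)=1/\cosh a_j$. By~\eqref{eq:add},
\[
W=(\kappa2^{-n})^2\sum_{(g,h)\in\Omega}\sinh\big(x(g)+x(h)\big),\qquad
\Omega=\{(g,h):x(g)<0<x(g)+x(h)\}.
\]
For $(g,h)\in\Omega$, exchange the first $i$ coordinates to form
\[
g^{(i)}=(h_1,\dots,h_i,g_{i+1},\dots,g_n),\qquad h^{(i)}=(g_1,\dots,g_i,h_{i+1},\dots,h_n).
\]
The sum $x(g^{(i)})+x(h^{(i)})$ does not depend on $i$. Since $x(g^{(0)})<0<x(g^{(n)})$, there is a first index $j\ge1$ with $x(g^{(j)})\ge0$. At this index $g_j=0$ and $h_j=1$.

Set $g^*=g^{(j)}$, $h^*=h^{(j-1)}$, and $d=a_j-x(g^*)=-x(g^{(j-1)})>0$. Then
\[
0<x(g)+x(h)=x(h^*)-d,
\]
so both $g^*$ and $h^*$ lie in $A$. The map $(g,h)\mapsto(j,g^*,h^*)$ is injective. Indeed, we know that $g_j=0$ and $h_j=1$, and undoing the exchange recovers the other coordinates.

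We have $\sinh(y-d)\le e^{-d}\sinh y$ for all $y$. Also, $e^y/\cosh y$ is increasing and $x(g^*)<a_j$, so $e^{-d}\le\cosh x(g^*)/\cosh a_j$. Together these give
\[
\sinh\big(x(g)+x(h)\big)\le\omega(q_j)\cosh x(g^*)\sinh x(h^*).
\]
Summing over all $j$ and all $g^*,h^*\in A$, and using~\eqref{eq:hyp}, we get $W\le U_rV\sum_j\omega(q_j)$. Lemma~\ref{lem:pool} completes the proof.
\end{proof}

The proof of Lemma~\ref{lem:noise} uses the following bound for favorable priors.

\begin{lemma}\label{lem:favorable}
For $\pi\in[1/2,1)$ and any number of symmetric grades with accuracies below $1$,
\[U_r(\pi,\bq)\ge\pi^2+(1-\pi)^2\ge\max\big\{1/2,\ (2\sqrt2-2)\pi\big\}.\]
\end{lemma}

\begin{proof}
With no grades, everyone is admitted. Otherwise, pair each transcript $g$ with its complement $\bar g$, named so that $P_1(g)\ge P_1(\bar g)$. Since $P_0(g)=P_1(\bar g)$ and $P_0(\bar g)=P_1(g)$, the pair containing the student's transcript is independent of the type. Given the pair, the transcript is a single symmetric grade of accuracy $r=P_1(g)/(P_1(g)+P_1(\bar g))\ge1/2$.

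The transcript $g$ is always admitted. If $r\le\pi$, then so is $\bar g$. If $r>\pi$, the conditional admission probability is $\pi r+(1-\pi)(1-r)\ge\pi^2+(1-\pi)^2$. This proves the first inequality. The second follows from $(2\pi-1)^2\ge0$ and $(\sqrt2\pi-1)^2\ge0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
If some $q_j=1$, then $U_r(p,\bq')\le2p=2U_r(p,\bq)$. If no $q_j$ equals $1$ and $p\ge1/2$, then $U_r(p,\bq)\ge1/2$ by Lemma~\ref{lem:favorable}, which suffices. A grade with $q_j=1/2$ also has $q_j'=1/2$ and can be deleted. If this deletes every grade, the two utilities are equal. So we assume that $p<1/2$ and that $1/2<q_j<1$ for all $j$.

Let $\tau=\ln\frac{1-p}p>0$ and $a_j=\ln\frac{q_j}{1-q_j}$, and write $\ln\frac{q_j'}{1-q_j'}=r_ja_j$. Order the grades so that $1\ge r_1\ge\dots\ge r_n\ge r_{n+1}=0$. Let $L_k(g)=\sum_{j\le k}a_j(2g_j-1)$. Under $\bq'$, the admitted transcripts form the increasing set $A'=\{g:L'(g)\ge\tau\}$, where
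\[
L'(g)=\sum_jr_ja_j(2g_j-1)=\sum_{k=1}^n(r_k-r_{k+1})L_k(g).
\]
The coefficients in the last sum are non-negative and total at most $1$. Since $\tau>0$, every $g\in A'$ has $L_k(g)\ge\tau$ for some $k$. Let $K$ be the first $k$ with $L_k(g)\ge\tau$, and let $K=\infty$ if there is none. Given $t=1$, the transcript under $\bq$ stochastically dominates the transcript under $\bq'$. Using~\eqref{eq:2p}, we obtain
\begin{equation}\label{eq:stop}
U_r(p,\bq')\le2p\,P_1^{\bq'}(A')\le2p\,P_1^{\bq}(A')\le2\Pr\nolimits_{\bq}[t=1,\ K<\infty].
\end{equation}

Now work under $\bq$. When $K<\infty$, let $\Pi\ge1/2$ be the posterior after the first $K$ grades. Given those grades, the remaining ones form an instance with prior $\Pi$. By Lemma~\ref{lem:favorable}, the student is admitted with conditional probability at least $(2\sqrt2-2)\Pi$. Hence
\[
U_r(p,\bq)\ge(2\sqrt2-2)\,\E\big[\Pi\,\ind[K<\infty]\big]=(2\sqrt2-2)\Pr\nolimits_{\bq}[t=1,\ K<\infty].
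\]
Together with~\eqref{eq:stop}, this gives the factor $2/(2\sqrt2-2)=1+\sqrt2$.

For tightness, it suffices to take $n=2$. Let $\beta=1/\sqrt2$, let $p$ and $\varepsilon>0$ be small, and set
\[
\bq'=(1-p,\ 1/2),\qquad\frac{q_1}{1-q_1}=\frac{1-p}p\cdot\frac\beta{1-\beta},\qquad q_2=\beta+\varepsilon.
\]
Then $\bq'\le\bq$ and $U_r(p,\bq')=2p(1-p)$. Under $\bq$, a high first grade gives posterior $\beta$ and has probability $pq_1/\beta$. The transcript $(1,0)$ is rejected because $q_2>\beta$. For small $p$, both transcripts with $g_1=0$ are also rejected. So
\[
U_r(p,\bq)=\frac{pq_1}\beta\big(\beta q_2+(1-\beta)(1-q_2)\big).
\]
As $p,\varepsilon\to0$, we have $q_1\to1$, and the ratio of the utilities tends to $2\beta/(\beta^2+(1-\beta)^2)=1+\sqrt2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tight}]
For $a>0$, take $k$ binary grades with
\[
P_{1,j}(1)=\frac{\alpha e^a}{\alpha e^a+1-\alpha},\qquad P_{0,j}(1)=\frac{\alpha e^{-a}}{\alpha e^{-a}+1-\alpha}.
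\]
Then $\nu_j(1)=\alpha$ and $\xi_j(1)-\xi_j(0)=a$, so the grades are $\alpha$-balanced. For $0<\varepsilon<a$, choose the prior so that $x(1,\dots,1)=a-\varepsilon$. When $\alpha=1/2$, this is exactly the instance in part~2.

The transcripts with $d$ low grades have $x=(1-d)a-\varepsilon$ and total $\nu$-probability $\binom kd\lambda^d\alpha^k$. Under $\nu$, the count $d$ stochastically dominates a $\mathrm{Binomial}(2,1/2)$ variable. Hence $2p-1=\kappa\,\E_\nu\sinh x<0$, and so $p<1/2$.

The revealing school gets only the transcript with $d=0$ admitted. By~\eqref{eq:hyp},
\[U_r=\kappa\alpha^k\cosh(a-\varepsilon).\]
For small $\varepsilon$, the number
\[\beta=\frac{\sinh(a-\varepsilon)-k\lambda\sinh\varepsilon}{\sinh(a+\varepsilon)}\]
lies in $(0,1)$. Consider the rule that admits all transcripts with $d\le1$, together with a $\nu$-mass $\beta\alpha^k$ of those with $d=2$. That much mass is available, since $\binom k2\lambda^2\ge1$. The rule has value zero by~\eqref{eq:hyp}, so it is feasible, and
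\[
U_s\ge\kappa\alpha^k\big(\cosh(a-\varepsilon)+k\lambda\cosh\varepsilon+\beta\cosh(a+\varepsilon)\big).
\]
As $\varepsilon\downarrow0$ we have $\beta\to1$, and so $\liminf U_s/U_r\ge2+k\lambda/\cosh a$. For $\alpha=1/2$, this matches Lemma~\ref{lem:accuracy} and proves part~2.

Now let $a\downarrow0$ as well, with $\varepsilon/a\to0$. Then $\beta\to1$ and $x\to0$ uniformly. Since $\kappa\,\E_\nu\cosh x=1$, we also have $\kappa\to1$. Thus $U_r\to\alpha^k$ and $\liminf U_s\ge(2+k\lambda)\alpha^k$. Theorem~\ref{thm:balanced} gives the matching upper bound, which proves part~1.
\end{proof}

\end{document}
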